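# On the Sample Complexity of Holographic and Complex Embeddings for Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that holographic and complex embeddings, trained by plain stochastic gradient descent from Gaussian initial vectors, predict links from essentially as few facts as the best known polynomial-time algorithms. Consider $N$ subjects, $N$ objects and $K=N^\kappa\le N$ relations. For almost every small $\epsilon>0$, $N^{1+\epsilon}\sqrt K$ noisy triples and dimension $N^{O(1/\epsilon)}$ suffice to recover, up to scaling, the scores of a random HolE, ComplEx or RESCAL model of constant dimension. For $K=N$, this approaches the conjectured computational threshold $N^{3/2}$ of tensor completion. For noiseless parity labels, dimension $\exp(\tilde O(\ell))$ lowers the requirement to $\tilde O(N\sqrt{K/\ell})$ triples drawn from any distribution, the tradeoff known for the sum-of-squares hierarchy. Conversely, in the training regime we analyze, a substantially smaller dimension leaves the predictions at chance level.

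## 1 Introduction

A knowledge graph records only a small part of the facts that hold among its entities, and *link prediction* is the task of inferring the rest. Two standard models for this task are the *holographic embeddings* (HolE) of Nickel et al. (2016) and the *complex embeddings* (ComplEx) of Trouillon et al. (2016). Hayashi and Shimbo (2017) proved them equivalent by moving stochastic gradient descent (SGD) to the frequency domain. Later theory has mostly asked which graphs these models can represent (Trouillon et al., 2017; Wang et al., 2018). It leaves open whether training finds the missing links, and how many facts it needs.

Tensor completion supplies a benchmark. A low-rank $K\times N\times N$ tensor with $K\le N$ can be completed in polynomial time from about $N\sqrt K$ noisy entries. For $K=N$, it is conjectured that no polynomial-time algorithm improves the exponent $3/2$ (Barak and Moitra, 2016). Gradient methods attain this bound when a spectral algorithm provides their starting point (Xia and Yuan, 2019; Cai et al., 2019). From a random start they are thought to be much weaker: in the analogous problem of tensor PCA, their known threshold is $N^2$ (Ben Arous et al., 2020).

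This paper shows that HolE and ComplEx close this gap through their dimension alone. We first prove that SGD in polynomial dimension learns from $N^{1+\epsilon}\sqrt K$ noisy triples (Theorem 1). To our knowledge, this is the first such guarantee for an unmodified factorization model with random initialization. For $\epsilon<\kappa/2$, a typical test triple shares at most one of its three symbols with any observed triple, so the prediction must combine many relations.

We then trade dimension for facts, down to a nearly linear sample size (Theorem 2). In the opposite direction, we show that the dimensions in both results are close to necessary in the regime considered (Theorem 3).

The mechanism is visible in the frequency domain. All frequencies undergo the same sequence of polynomial updates, from independent initial values. Averaging over their phases cancels every term in the score of an unobserved triple, except those in which observed triples add up to it over the integers. The shortest such dependencies determine the prediction.

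The regime is a theoretical one. Our polynomials have large degree, the vectors stay close to their initial values, and the scores of unobserved triples are very small. As with the equivalence of HolE and ComplEx, the correct scores are obtained up to a positive factor, which does not affect rankings.

## 2 Preliminaries

Let $\mathcal R$, $\mathcal S$ and $\mathcal O$ be disjoint sets of $K\le N$ relations, $N$ subjects and $N$ objects. The elements of their union $V$ are called *symbols*. For a triple $\tau=(r,s,o)$, put $\partial\tau=\mathbf 1_r+\mathbf 1_s+\mathbf 1_o\in\mathbb Z^V$.

A *certificate* for $\tau$ in a set $D$ of triples is a vector $\xi\in\mathbb Z^D$ such that
$$\partial\tau+\sum_{\sigma\in D}\xi_\sigma\,\partial\sigma=0. \tag{1}$$
Its *length* is $\sum_\sigma|\xi_\sigma|$. Summing the relation coordinates of Eq. (1) shows that the length is odd. For example, $(r,s,o')$, $(r',s',o)$ and $(r',s',o')$, with coefficients $-1,-1,+1$, form a certificate for $(r,s,o)$.

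A *standard Gaussian* vector $x\in\mathbb C^V$ has independent $\mathcal N(0,1/2)$ real and imaginary parts. The *charge* of a monomial $M=\prod_v x_v^{\alpha_v}\bar x_v^{\alpha'_v}$ is $\alpha-\alpha'\in\mathbb Z^V$. If the charge is nonzero, then $\mathbb EM=0$. Otherwise $\mathbb EM=\prod_v\alpha_v!\ge1$. In both cases $\mathbb E|M|^2\le(\deg M)!$.

Asymptotics refer to $N\to\infty$, "whp" means with probability $1-o(1)$, and $\log$ is the natural logarithm.

## 3 Holographic and complex embeddings for knowledge graph completion

### 3.1 Knowledge graph completion

The learner receives a set $D$ of triples with labels $y_\sigma\in\{-1,+1\}$. Under *uniform sampling at rate $p$*, each triple is put in $D$ independently with probability $p$.

In Theorem 1, the labels come from a *teacher* that is fixed as $N$ grows. Each symbol has an independent latent variable, with one distribution for each of the three classes. Given these variables, the labels are independent with means
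$$P(r,s,o)=\sum_{i\in I}\lambda_iP_i(r,s,o)\in[-1,1],\qquad P_i(r,s,o)=\operatorname{tr}\big(A_i(r)B_i(s)C_i(o)\big). \tag{2}$$
Here $I$ is finite, $\lambda_i>0$, and $A_i,B_i,C_i$ are complex matrices of compatible sizes that depend on the latent variables. The entries of all the $A_i$ together are orthonormal random variables, and the same holds for the $B_i$ and for the $C_i$.

The teacher is *isotropic* if $\lambda_i$ and the matrix sizes do not depend on $i$. The following models are isotropic when their coordinates are i.i.d., centered and bounded, and their scores are scaled into $[-1,1]$.

- CP has one $1\times1$ block per coordinate. In dimension one with $\pm1$ coordinates, it gives noisy 3-XOR.
- HolE has one $1\times1$ block per Fourier coefficient.
- ComplEx has two conjugate blocks per coordinate, provided the coordinates $z$ satisfy $\mathbb Ez^2=0$.
- RESCAL (Nickel et al., 2011) has a single block, since $\mathbf e_s^{\mathrm T}\mathbf M_r\mathbf e_o=\operatorname{tr}(\mathbf M_r^{\mathrm T}\mathbf e_s\mathbf e_o^{\mathrm T})$.

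### 3.2 The models and their training

In dimension $n$, HolE uses real vectors and the score $f(r,s,o)=\mathbf w_r\cdot(\mathbf e_s\star\mathbf e_o)$, where $\star$ is circular correlation. ComplEx uses complex vectors and the score $\operatorname{Re}\sum_j[\mathbf w_r]_j[\mathbf e_s]_j\overline{[\mathbf e_o]_j}$.

Every real parameter starts as an independent $\mathcal N(0,\rho^2)$ variable. An *epoch* visits each $\sigma\in D$ once and takes a gradient step with learning rate $\eta$ on $\log(1+e^{-y_\sigma f(\sigma)})$. The order within each epoch is arbitrary, even adversarial. There is no regularizer. We write $f^{(t)}$ for the score after $t$ steps and $f_T$ for the score after $T$ epochs.

Hayashi and Shimbo (2017) express the HolE score through the discrete Fourier transform $\mathfrak F$, as $n^{-1}\sum_j[\mathfrak F\mathbf w_r]_j[\mathfrak F\mathbf e_s]_j\overline{[\mathfrak F\mathbf e_o]_j}$. Keeping one frequency from each conjugate pair gives the coordinates of Table 1.

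Table 1: Frequency coordinates for a symbol $v$ with vector $\mathbf v$. Real frequencies are divided by a further $\sqrt2$, and the coordinates of objects are conjugated.

| | HolE | ComplEx |
|---|---|---|
| number $d$ of complex frequencies | $\lceil n/2\rceil-1$ | $n$ |
| number of real frequencies | 1 or 2 | 0 |
| coordinate $x_v^j$ | $[\mathfrak F\mathbf v]_j/(\rho\sqrt n)$ | $[\mathbf v]_j/(\rho\sqrt2)$ |
| score scale $\Lambda$ | $2d\sqrt n\,\rho^3$ | $2\sqrt2\,d\rho^3$ |
| step size $h$ | $\eta\rho\sqrt n$ | $\sqrt2\,\eta\rho$ |

In both columns, the change of coordinates is an isometry divided by $\rho\sqrt2$. Hence the complex frequencies $x^j\in\mathbb C^V$ start as independent standard Gaussian vectors, and
$$f(r,s,o)=\frac\Lambda d\sum_jc_j\operatorname{Re}(x^j_rx^j_sx^j_o), \tag{3}$$
where $c_j=1$ for complex and $c_j=\sqrt2$ for real frequencies. Step $t$, taken on the triple $\sigma_t$, updates each symbol $v$ of $\sigma_t$ using the other two, $v'$ and $v''$:
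$$x^j_v\leftarrow x^j_v+c_ja_t\,\overline{x^j_{v'}x^j_{v''}},\qquad a_t=\frac{h\,y_{\sigma_t}}{1+\exp\big(y_{\sigma_t}f^{(t-1)}(\sigma_t)\big)}. \tag{4}$$
From here on, every statement applies to both models.

### 3.3 Training regime

Put $\beta=3\Lambda h$. Throughout, we assume
$$\beta\le1/N,\qquad N^{14}(1+\Lambda)^2\le n\le e^N. \tag{5}$$
Let $\Psi(u)=u+e^u-1$, and define
$$u_T=\Psi^{-1}(\beta T),\qquad \delta_T=u_T/(3\Lambda).$$
Lemma 3 will show that $u_T$ is approximately the training margin, and $\delta_T$ the total step weight given to each triple. We call $T$ *admissible* if
$$T\ge N,\qquad u_T\le N,\qquad \delta_T\le N^{-20}.$$

Since $z/3\le\Psi^{-1}(z)\le z/2$ for $z\in[0,1]$, the following settings qualify.

- *Unit-norm initialization with early stopping.* For HolE with $\rho=n^{-1/2}$ and $\eta=N^{-21}$, the value $T=N$ is admissible, and $\delta_T\ge N^{-20}/3$.
- *Large initialization with long training.* For $\Lambda=N^{21}$ and $\beta=1/N$, every $T\in[N,e^N]$ is admissible, and $\delta_T\ge N^{-21}/9$. Here training fits every label, including the noisy ones.

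## 4 Spectral analysis of training

This section holds for any $D$ and any labels. We write
$$b_\sigma(t)=\sum_{t'\le t:\ \sigma_{t'}=\sigma}|a_{t'}|,\qquad A=\sum_{t'\le t}|a_{t'}|.$$
A *word* is a finite sequence of triples from $D$.

### 4.1 Expansion of one frequency

**Lemma 1.** *Let $x(t)$ be the state of a complex frequency after $t$ steps, and let $\tau=(r,s,o)$. Then*
$$x_r(t)x_s(t)x_o(t)=\sum_{k\ge0}\ \sum_{t\ge t_1\ge\dots\ge t_k\ge1}a_{t_1}\cdots a_{t_k}\,Q_{\mathbf t}(x(0)), \tag{6}$$
*where the polynomials $Q_{\mathbf t}$ have the following properties.*

*(a) $Q_{\mathbf t}$ is a sum of $|Q_{\mathbf t}|\le(k+2)!$ monomials of degree $k+3$, each with coefficient one and with a charge of the form $\partial\tau+\sum_i\pm\partial\sigma_{t_i}$.*

*(b) If the $t_i$ are distinct, $Q_{\mathbf t}$ depends only on $\tau$ and the word $w=(\sigma_{t_1},\dots,\sigma_{t_k})$. We then denote it by $Q_w$.*

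*(c) For each $k$, $\sum_{\mathbf t}|a_{t_1}\cdots a_{t_k}|\,|Q_{\mathbf t}|\le(3A)^k$.*

*Proof.* Substitute Eq. (4) backward in time. At step $t'$, each factor whose symbol lies in $\sigma_{t'}$ is either kept or replaced, and each replacement contributes a factor $a_{t'}$. The replacement $x_v\to\bar x_{v'}\bar x_{v''}$ changes the charge by $-\partial\sigma_{t'}$, and its conjugate changes it by $+\partial\sigma_{t'}$. Each replacement adds one factor, so there are at most $3\cdot4\cdots(k+2)$ choices. This proves (a) and (b).

For (c), allow every factor to be replaced at every step, and identify all variables with a single variable $z$. The step becomes $z\mapsto z+|a_{t'}|z^2$, which is dominated coefficientwise by $z/(1-|a_{t'}|z)$. The latter maps compose to $z/(1-Az)$. In the cube of this series, $z^{k+3}$ has coefficient $\binom{k+2}2A^k\le(3A)^k$. ∎

The same expansion holds for a real frequency, with $\sqrt2a_t$ in place of $a_t$.

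### 4.2 Averaging over frequencies

Let $\mathcal G$ be the event that the initial vectors satisfy two conditions.

1. Every coordinate $x^j_v(0)$ has modulus at most $N$.
2. For every monomial of degree $k\le2N$, its average over the $d$ complex frequencies is within $N^{2k}d^{-1/2}$ of its expectation.

The first condition holds whp because $n\le e^N$. There are at most $(6N)^k$ monomials of degree $k$. By Chebyshev's inequality, the second condition therefore fails with probability at most $\sum_{k=1}^{2N}(6N)^kk!\,N^{-4k}=O(N^{-2})$. Thus $\mathcal G$ holds whp.

Define
$$E_k(\tau)=\sum_{t\ge t_1\ge\dots\ge t_k\ge1}a_{t_1}\cdots a_{t_k}\,\mathbb EQ_{\mathbf t}(x),$$
where only the fresh standard Gaussian vector $x$ is averaged. The actual $a_t$ depend on the initial vectors. This causes no difficulty, because the next bound is deterministic on $\mathcal G$.

**Lemma 2.** *Assume $\mathcal G$, let $\delta\le N^{-20}$, and suppose that $b_\sigma(t)\le2\delta$ for all $\sigma\in D$. For every triple $\tau$ and every $k_0\le N$, we have $f^{(0)}(\tau)/\Lambda=O(N^6n^{-1/2})$ and*
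$$\frac{f^{(t)}(\tau)-f^{(0)}(\tau)}\Lambda=\sum_{k=1}^{k_0}E_k(\tau)+O\big(N^{-9}n^{-1/2}\big)+O\big(\delta^{3k_0/4+1/2}\big), \tag{7}$$
*with absolute constants.*

*Proof.* The first bound follows from $\mathcal G$, since $x_rx_sx_o$ has nonzero charge.

For Eq. (7), insert Eq. (6) into Eq. (3). As $|D|\le N^3$, we have $A\le2N^3\delta$. Replacing averages by expectations in the orders $1,\dots,k_0$ costs at most
$$\sum_{k\ge1}(3A)^kN^{2k+6}d^{-1/2}=O(N^{11}\delta\,n^{-1/2})=O(N^{-9}n^{-1/2}).$$
The orders above $k_0$ contribute at most
$$N^3\sum_{k>k_0}(3AN)^k\le2N^3(6N^4\delta)^{k_0+1}=O(\delta^{3k_0/4+1/2}),$$
because $6N^4\le\delta^{-1/4}$ and $N^3\le\delta^{-3/20}$. The contribution of the real frequencies changes by only $O(N^7\delta/n)$. ∎

### 4.3 Scores of observed triples

**Lemma 3.** *Assume $\mathcal G$, let $T$ be admissible, and put $\delta=\delta_T$. Throughout the first $T$ epochs, $|a_t|=O(\delta/N)$, and $b_\sigma(t)-b_{\sigma'}(t)=O(\delta/N)$ for all $\sigma,\sigma'\in D$. After epoch $T$,*
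$$b_\sigma=(1+O(1/N))\,\delta,\qquad y_\sigma f_T(\sigma)=(1+O(1/N))\,u_T+O(1/N).$$

*Proof.* We maintain the hypothesis $\max_\sigma b_\sigma(t)\le2\delta$ by induction on $t$.

For $\sigma\in D$, only the word $(\sigma)$ contributes to $E_1(\sigma)$. Its three monomials have the form $|x_{v'}|^2|x_{v''}|^2$, so $E_1(\sigma)=3y_\sigma b_\sigma(t)$. Apply Lemma 2 with $k_0=1$. By Eq. (5) and $\Lambda\delta^{5/4}\le N^{-4}$,
$$y_\sigma f^{(t)}(\sigma)=3\Lambda b_\sigma(t)+O(1/N).$$

Hence a visit to $\sigma$ raises $u=3\Lambda b_\sigma$ by $\beta/(1+e^{u+O(1/N)})$, which is at most $1/N$. Since $\Psi'(u)=1+e^u$, the visit raises $\Psi(u)$ by $\beta(1+O(1/N))$. After $i$ visits, therefore, $\Psi(u)=\beta i(1+O(1/N))$. The function $\Psi^{-1}$ is concave, increasing and zero at the origin, so $b_\sigma=(1+O(1/N))\delta_i$. This closes the induction and gives the two final formulas.

Finally, $u_T\ge\Psi^{-1}(\beta N)\ge\beta N/3$, so $|a_t|\le h\le3\delta/N$. At any time, the visit counts of two triples differ by at most one, and $\delta_{i+1}-\delta_i\le h$. This proves the remaining claim. ∎

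For a word $w$ of length $k$, let $\mu(w)$ be the sum of $|a_{t_1}\cdots a_{t_k}|$ over all times $t_1>\dots>t_k$ in the first $T$ epochs with $\sigma_{t_i}=w_i$.

**Lemma 4.** *Under the assumptions of Lemma 3, the following hold.*

*(a) If $k$ is fixed and the letters of $w$ are distinct, then $\mu(w)=(1/k!+O(1/N))\delta^k$.*

*(b) If $k=o(N)$, then $\mu(w)\ge(\delta/2k)^k$ for every word $w$.*

*Proof.* (a) When all times but one are fixed, the remaining time ranges over an interval. By Lemma 3, replacing one letter thus changes $\mu(w)$ by $O(\delta^k/N)$. All $k!$ orderings of $w$ consequently have the same value up to this error, and their values sum to $\prod_ib_{w_i}=(1+O(1/N))\delta^k$.

(b) By Lemma 3, the run can be cut into $k$ intervals in each of which every $b_\sigma$ grows by $\delta/k+O(\delta/N)$. Restrict $t_i$ to the $i$th interval from the end. ∎

### 4.4 Scores of unobserved triples

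Let $Z_k$ be the number of certificates of length $k$ for $\tau$ in $D$.

**Lemma 5.** *Under the assumptions of Lemma 3, the following hold after epoch $T$.*

*(a) If $\tau$ has no certificate of length at most $k$, then $E_k(\tau)=0$. For fixed $k$,*
$$|E_k(\tau)|=O\Big(\delta^k\sum_{k'\le k}Z_{k'}N^{3(k-k')/2}\Big).$$

*(b) If $\xi$ is a certificate of length $k$, then $\mathbb EQ_w\ge1$ for some word $w$ of length at most $k$ that uses each $\sigma$ at most $|\xi_\sigma|$ times.*

*Proof.* (a) A word contributes only if some choice of signs gives it charge zero. Its signed letters then consist of a certificate of some length $k'\le k$ and $(k-k')/2$ cancelling pairs. Each pair can be chosen in at most $N^3$ ways, and each word contributes $O(\delta^k)$.

(b) Start with the monomial $x_rx_sx_o$, and regard $\xi$ as a list of $k$ signed letters. We keep the sum of the current charge and the unused signed letters equal to zero.

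Suppose the charge is positive at $v$. Then the monomial has a factor $x_v$, and some unused letter containing $v$ has sign $-$. Use that letter to replace the factor. A negative charge is treated symmetrically. After at most $k$ replacements the charge is zero, and the resulting monomial has expectation at least one. All other monomials of $Q_w$ have nonnegative expectation. ∎

## 5 Number of facts needed for link prediction

### 5.1 Polynomial dimension

Fix $0<\kappa\le1$, and put $K=\lceil N^\kappa\rceil$ and $\theta=1+\kappa/2$. Fix $\epsilon\in(0,\theta)$ outside the countable set $\mathbb Q+\kappa\mathbb Q$. We sample uniformly at rate $p=N^{\epsilon-\theta}$, so that $|D|$ is about $N^{1+\epsilon}\sqrt K$. Let $L\ge3$ be the least odd integer with $L\epsilon>\theta$, and put $Z=N^{L\epsilon-\theta}$.

**Theorem 1.** *For every teacher (2), there is a real function $g=\sum_i\gamma_iP_i$ with the following property. For each triple $\tau$, conditionally on $\tau\notin D$, whp*
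$$f_T(\tau)=\Lambda Z\delta_T^L\,\big(g(\tau)+o(1)\big) \tag{8}$$
*simultaneously for all admissible $T$ with $n\ge\delta_T^{-(2L+1)}$. Each $\gamma_i$ is positive and depends only on $\kappa$, $\epsilon$, $\lambda_i$ and the matrix sizes of block $i$. In particular, for an isotropic teacher, $g$ is a positive multiple of $P$.*

The factor in Eq. (8) is positive and does not depend on $\tau$. By Markov's inequality, Eq. (8) holds whp for all but a vanishing fraction of the unobserved triples. In both settings of Section 3.3, dimension $N^{O(1/\epsilon)}$ and $N$ epochs suffice.

*Proof.* Write $\delta=\delta_T$. Give weight $\kappa$ to each relation and weight $1$ to each subject and object, so that a triple has weight $2\theta$. We call the three symbols of $\tau$ the *root*.

*Step 1: counting certificates.* Suppose a certificate of bounded length has $e$ triples in its support. Every symbol of these triples and of $\tau$ lies in at least two of these $e+1$ triples. The non-root symbols therefore have total weight at most $(e+1)\theta-2\theta$. The expected number of such certificates in $D$ is
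$$O\big(N^{(e-1)\theta}p^e\big)=O\big(N^{e\epsilon-\theta}\big). \tag{9}$$
If some symbol lies in three or more triples, the bound improves by a factor $N^{-\kappa/2}$.

Call a certificate with support $\Gamma$ *simple* if its nonzero coefficients are $\pm1$, every symbol of $\Gamma\cup\{\tau\}$ lies in exactly two of its triples, and $\Gamma\cup\{\tau\}$ is connected. Then $\Gamma\cup\{\tau\}$ is a cubic multigraph whose vertices are triples and whose edges are symbols, colored by their class. Giving $\tau$ the sign $+$, adjacent vertices have opposite signs.

Lengths are odd and $(L-2)\epsilon<\theta$. By Eq. (9) and Markov's inequality, the following hold whp.

- There is no certificate of length less than $L$.
- $Z_k\le N^{k\epsilon-\theta}\log N$ for $L\le k\le2L$.
- Only $o(Z)$ certificates of length $L$ are not simple.

For the last item, note that a disconnected certificate contains a shorter one. Any other non-simple certificate has $e<L$ or a symbol lying in three triples.

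*Step 2: the leading term.* Apply Lemma 2 with $k_0=2L$. Since $n\ge\delta^{-(2L+1)}$, both $f^{(0)}(\tau)/\Lambda$ and the errors in Eq. (7) are $o(\delta^L)$. By Lemma 5(a), $E_k=0$ for $k<L$. As $\epsilon<3/2$, the same lemma gives
$$|E_k|=O\big(Z\delta^L\log N\,(N^{3/2}\delta)^{k-L}\big)=o(Z\delta^L)\qquad(L<k\le2L).$$
In $E_L$, the words that are not orderings of a simple certificate contribute $o(Z\delta^L)$. Lemma 4(a) now yields
$$\frac{f_T(\tau)}{\Lambda\delta^L}=\sum_{\Gamma}c(\Gamma)\prod_{\sigma\in\Gamma}y_\sigma+o(Z),\qquad c(\Gamma)=\frac1{L!}\sum_{w}\mathbb EQ_w. \tag{10}$$
Here $\Gamma$ ranges over the simple certificates of length $L$ in $D$, and $w$ over the orderings of $\Gamma$.

The number $c(\Gamma)$ depends only on the *shape* of $\Gamma$, meaning its isomorphism class with the root fixed. It is positive by Lemma 5(b), because connectedness forces the word given there to use all of $\Gamma$.

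*Step 3: concentration.* Fix a shape. For a nonempty set $S$ of its triples, let $\mathrm{wt}(S)$ be the total weight of the non-root symbols in $S$, and put
$$\chi(S)=\mathrm{wt}(S)-|S|(\theta-\epsilon).$$
Our choice of $\epsilon$ ensures $\chi(S)\ne0$. The expected number of copies of $S$ in $D$ is $O(N^{\chi(S)})$. So if some $\chi(S)$ is negative, whp the shape does not occur. Call the shape *good* otherwise.

For a good shape, consider the $(1+o(1))N^{(L-1)\theta}$ injective placements of its non-root symbols. Let $X$ be the sum, over placements, of $\prod_\sigma y_\sigma\mathbf 1[\sigma\in D]$. Condition on the latent variables of the root. Then
$$\mathbb EX=(1+o(1))\,Z\,g_\Gamma(\tau),\qquad g_\Gamma(\tau)=\mathbb E\Big[\prod_{\sigma\in\Gamma}P(\sigma)\ \Big|\ \text{root}\Big].$$

Two placements with no common non-root symbol give independent terms. Now consider pairs whose common non-root symbols have weight $\omega>0$ and whose common triples form $S$. There are $O(N^{2(L-1)\theta-\omega})$ such pairs, each with covariance $O(p^{2L-|S|})$. Together they contribute $O(Z^2N^{-\omega}p^{-|S|})$ to the variance. This is $O(Z^2N^{-\kappa})$ if $S$ is empty. Otherwise it is $O(Z^2N^{-\chi(S)})$, because $\omega\ge\mathrm{wt}(S)$.

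Hence $X=Z(g_\Gamma(\tau)+o(1))$ whp. Every copy of the shape arises from the same number of placements. Eq. (10) thus gives Eq. (8), with $g$ a linear combination of the $g_\Gamma$ over all good shapes, with positive coefficients.

*Step 4: a good shape exists.* Let $q=(L+1)/2$. With indices modulo $q$, take
$$\tau_i=(r_i,s_i,o_i)\ \text{ with sign }+,\qquad \sigma_i=(r_{i+1},s_{i-1},o_i)\ \text{ with sign }-,$$
where $\tau=\tau_0$. The object and relation edges form a Hamiltonian cycle, and so do the object and subject edges.

Put $U=S\cup\{\tau\}$, and let $\mathrm{cut}(U)$ be the weight of the edges leaving $U$. The symbols of $U$ have total weight $|U|\theta+\mathrm{cut}(U)/2$. Therefore
$$\chi(S)=|S|\epsilon+\mathrm{cut}(U)/2-\theta.$$
If $U$ contains every vertex, this equals $L\epsilon-\theta>0$. Otherwise, the number of cut edges of each color has the parity of $|U|$, and there are three cases.

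- If $|U|$ is odd, then $\mathrm{cut}(U)\ge2+\kappa=2\theta$.
- If $|U|$ is even and at least two colors are cut, then $\mathrm{cut}(U)\ge2+2\kappa>2\theta$.
- If only one color is cut, it is the object color, since both Hamiltonian cycles are cut. Then $q$ is even, $U$ consists of the $\tau_i$ with even $i$ and the $\sigma_i$ with odd $i$, and $\mathrm{cut}(U)=q$. For $q\ge4$, this exceeds $2\theta$. For $q=2$, we have $\chi(S)=\epsilon-\kappa/2$, which is positive because $3\epsilon>\theta\ge3\kappa/2$.

So $\chi(S)>0$ in every case.

*Step 5: evaluating a shape.* We first note that $\Gamma$ remains connected when $\tau$ is deleted. For any component, $\sum\xi_\sigma\partial\sigma$ is supported on the root and has the same coordinate sum in each of the three classes. A component that contains one root symbol therefore contains all three, and there can be only one such component.

Since $P$ is real, we may expand $P(\sigma)$ by Eq. (2) for triples of sign $-$, and by the complex conjugate of Eq. (2) for triples of sign $+$. Write each trace as $\sum A_{j_1j_2}B_{j_2j_3}C_{j_3j_1}$. Every non-root symbol occurs once with each sign. By orthonormality, averaging over it identifies the block index and two of the matrix indices in its two triples.

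By connectedness, all triples use the same block $i$. The index $j_2$ is constant along each cycle of relation and subject edges, and the other two indices behave likewise for the other pairs of colors. The three such cycles through $\tau$ join the root factors into $P_i(\tau)$. Each remaining cycle contributes the size of the range of its index. Thus
$$g_\Gamma=\sum_i\lambda_i^L\,k_{i1}^{l_1}k_{i2}^{l_2}k_{i3}^{l_3}\,P_i,$$
where $k_{i1},k_{i2},k_{i3}$ are the matrix sizes of block $i$, and $l_1,l_2,l_3\ge0$ depend only on the shape. Together with Steps 3 and 4, this proves the theorem. ∎

The $P_i$ are orthogonal, so $\mathbb E[gP]>0$ for every teacher. Some non-isotropic teachers are also ranked correctly, even noncommutative ones.

**Corollary 1.** *Give each symbol a uniform element $z_v$ of a fixed finite group $G\ne\{1\}$. Call $(r,s,o)$ true if $z_rz_s=z_o$, and flip each label independently with a fixed probability $\nu<1/2$. In the setting of Theorem 1, a random true unobserved triple whp scores higher than a random false one.*

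*Proof.* Put $z=z_rz_sz_o^{-1}$. Then $P=(1-2\nu)(2\cdot\mathbf 1[z=1]-1)$, and
$$\mathbf 1[z=1]=|G|^{-1}\sum_\pi d_\pi\operatorname{tr}\pi(z),$$
where $\pi$ ranges over the irreducible unitary representations and $d_\pi$ is the degree of $\pi$. By Schur orthogonality, this has the form (2), with blocks $\sqrt{d_\pi}\,\pi(z_r)$, $\sqrt{d_\pi}\,\pi(z_s)$ and $\sqrt{d_\pi}\,\pi(z_o)^*$. The sign of the constant block is absorbed into its first matrix, and that block is dropped if it vanishes.

Hence $g$ is a constant plus a positive combination of $\operatorname{Re}\operatorname{tr}\pi(z)$ over all nontrivial $\pi$. Such a function attains its maximum only at $z=1$. ∎

### 5.2 Trading dimension for facts

We next drop uniform sampling and let certificates grow with $N$. The labels are now noiseless parities $y_{(r,s,o)}=\zeta_r\zeta_s\zeta_o$, with arbitrary signs $\zeta_v$.

**Theorem 2.** *Let $1\le\ell\le K/\log^4N$, and put*
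$$L=\lceil12\,\ell\log N\rceil,\qquad M=N\sqrt{K/\ell}\,\log^2N.$$
*Let $D$ be the set of triples obtained in $m$ independent draws from any distribution. If $T$ is admissible and $n\ge\delta_T^{-3L}$, then the sign of $f_T$ misclassifies a fresh draw with probability at most $M/m+o(1)$.*

In the settings of Section 3.3, $\log n=O(\ell\log^2N)$ suffices. The combinatorial part of the proof is a signed version of the hypergraph Moore bound (Feige, 2008; Guruswami et al., 2022). We adapt the colored Kikuchi graph argument of Hsieh et al. (2024).

**Lemma 6.** *For large $N$, any set of at least $M$ triples has a member with a certificate of length at most $L$ among the other members.*

*Proof.* Choose a maximal family of disjoint pairs of triples, where the two triples of each pair share two symbols. Such a pair satisfies $\partial\sigma-\partial\sigma'=\mathbf 1_v-\mathbf 1_{v'}$, so it defines an edge on $V$. If there are at least $6N$ pairs, this multigraph has a subgraph of minimum degree three, and hence a cycle of length at most $2\log_2(3N)+2$. The cycle gives the required certificate.

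Otherwise, delete these pairs. At least $M/2$ triples remain, and triples with the same relation now have distinct subjects and distinct objects. Form $K$ disjoint groups of $q=\lfloor M/4K\rfloor$ triples, each group having a common relation. This is possible because dividing each relation into groups leaves at most $M/4$ triples over in total.

Define a multigraph on the pairs $(S,O)$, where $S$ is a set of $\ell$ subjects and $O$ a set of $\ell$ objects. Take distinct triples $\sigma=(r,s,o)$ and $\sigma'=(r,s',o')$ in one group. Whenever $s\in S$, $s'\notin S$, $o'\in O$ and $o\notin O$, join $(S,O)$ to $(S-s+s',\,O-o'+o)$. Along this edge, $\mathbf 1_S-\mathbf 1_O$ changes by $\partial\sigma'-\partial\sigma$. The average degree is $\Theta(Kq^2\ell^2/N^2)=\Theta(\ell\log^4N)$.

Delete every vertex at which $S$ or $O$ meets some group in more than $\log N$ symbols. At an endpoint of a random edge, $S$ and $O$ are uniform apart from the four prescribed symbols. Since $\ell q/N\le1/4$, the probability that one of them meets a given group in $j$ further symbols is at most $1/j!$. The deletion therefore removes only an $o(1)$ fraction of the edges. What remains has a subgraph of minimum degree $\Delta=\Omega(\ell\log^4N)$, in which each group supplies at most $\log^2N$ edges at any vertex.

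Put $J=\lceil2\ell\log_2N\rceil$. From a fixed vertex of this subgraph, at least $(\Delta/2)^J$ walks of length $J$ use $J$ different groups. There are at most $N^{2\ell}\le2^J$ vertices, so more than $(2J)^J$ of these walks have the same endpoint. At most $J!\,2^J\le(2J)^J$ walks use any given set of $2J$ triples. Hence two walks with the same endpoint use different sets of triples.

Subtracting their signed sums gives an integer dependency of length at most $4J\le L$. A triple used by only one of the walks has coefficient $\pm1$, which proves the lemma. ∎

*Proof of Theorem 2.* Multiplying each $x^j_v$ by $\zeta_v$ preserves the initial distribution, makes every label $+1$, and multiplies $f(\tau)$ by $y_\tau$. We may thus assume that all labels are $+1$. Then all $a_t$ are positive, and every term of every $E_k$ is nonnegative.

Suppose $\mathcal G$ holds and $\tau$ has a certificate of length at most $L$. By Lemmas 5(b) and 4(b), some $k\le L$ satisfies
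$$E_k(\tau)\ge(\delta/2k)^k\ge(\delta/N)^L\ge\delta^{21L/20},\qquad\delta=\delta_T.$$
In Lemma 2 with $k_0=2L$, the errors and $f^{(0)}(\tau)/\Lambda$ are $O(\delta^{3L/2-3/10})$, which is of smaller order. Hence $f_T(\tau)>0$.

Now consider the $m$ training draws together with the test draw. Call a draw *uncovered* if it has no certificate of length at most $L$ among the other draws. A repeated triple has a certificate of length one, so uncovered draws are distinct triples. By Lemma 6, there are fewer than $M$ of them. By exchangeability, the test draw is uncovered with probability at most $M/(m+1)$. ∎

### 5.3 Necessity of a large dimension

The same expansion shows when training fails to predict anything.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Sample uniformly, condition on $\tau\notin D$, and let $T$ be admissible. Suppose that either*

*(a) $K$, $p$ and $L$ are as in Section 5.1, and $n\le\delta_T^{-L}$; or*

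*(b) $3\le\ell\le K$, $\ pKN^2\le cN\sqrt{K/\ell}$, and $n\le\delta_T^{-\ell}$.*

*Then whp $f_T(\tau)$ has the sign of $f^{(0)}(\tau)$, which is a fair coin independent of the data.*

Thus, for admissible runs, the exponent of $1/\delta_T$ in Theorem 1 is tight up to a constant factor, and the tradeoff in Theorem 2 is tight up to logarithmic factors. In particular, polynomial dimension does not suffice when $|D|=o(N\sqrt K)$.

*Proof.* In case (a), put $\ell=L$. Step 1 above shows that whp no certificate has length less than $\ell$. We first verify the same in case (b).

List a support of size $q\le\ell$ in some order, and consider one class of $N'\in\{K,N\}$ symbols. Each symbol that occurs does so at least twice, counting $\tau$. So at most $(q-1)/2$ non-root symbols of this class occur, and the number of possible sequences is at most
$$\sum_{j\le(q-1)/2}\binom{N'}j(j+1)^q\le C^qN'^{(q-1)/2}q^{(q+1)/2},$$
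with $C$ absolute. Multiply over the three classes, divide by $q!$, and multiply by $p^q$. The expected number of such supports in $D$ is at most
$$(KN^2)^{-1/2}\big(C'\sqrt q\,pN\sqrt K\big)^q\le(KN^2)^{-1/2}(C'c)^q,$$
with $C'$ absolute. For $c=1/(2C')$, the sum over $q$ is $o(1)$.

In both cases, Lemma 5(a) now gives $E_k(\tau)=0$ for all $k<\ell$. Lemma 2 with $k_0=\ell-1$ yields
$$\frac{f_T(\tau)-f^{(0)}(\tau)}\Lambda=O(N^{-9}n^{-1/2})+O\big(\delta_T^{(3\ell-1)/4}\big)=o(n^{-1/2}).$$
By the central limit theorem, $\sqrt d\,f^{(0)}(\tau)/\Lambda$ converges in distribution to $\mathcal N(0,1/2)$. The initial score therefore whp determines the sign. ∎

## 6 Relation to tensor completion and parity problems

The sample size $N^{3/2}$ is attained, with only logarithmic overhead, by sum-of-squares and spectral algorithms (Barak and Moitra, 2016; Montanari and Sun, 2018). Theorem 1 does not improve on their sample size. Its content is that ordinary training reaches the same exponent. Likewise, noiseless parities can be solved by Gaussian elimination. The point of Theorem 2 is that SGD follows the tradeoff $N^{3/2}/\sqrt\ell$ of the sum-of-squares and Kikuchi hierarchies (Raghavendra et al., 2017; Wein et al., 2019), with $\log n$ in the role of the level $\ell$, up to logarithms.

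The closest results on gradient methods concern tensor PCA. Biroli et al. (2020) average the gradients of many replicas. Ding et al. (2025) reach the spectral threshold for even orders with a matrix parameterization, a normalized objective and identity initialization. Their odd-order result needs preprocessing to reach that threshold. Abbe and Sandon (2020) show that SGD can emulate any efficient learner on a network built for the purpose. Our model, loss and update rule are the standard ones.

Our regime is a form of lazy training (Chizat et al., 2019), which is usually associated with poor use of low-rank structure (Woodworth et al., 2020; Wang et al., 2020). Indeed, the first-order term $E_1$ vanishes on every unobserved triple. That vanishing is what lets the term of order $L$ decide the prediction. Higher-order expansions of training were studied by Bai and Lee (2020) and Huang and Yau (2020).

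Certificates are an integer form of the even covers used by Feige et al. (2006). Babakhani et al. (2026) enumerate hypergraph cycles explicitly to solve planted XOR. Step 3 above follows the extension-counting method of Spencer (1990). The new observation here is that SGD performs such a count by itself, with positive weights.

## 7 Conclusion

We have shown that HolE and ComplEx, trained by SGD from random vectors, reach the sample exponent of the best known efficient algorithms for link prediction. Both models learn the same scoring function up to scaling, and for isotropic teachers it is the teacher's own. A larger dimension makes longer dependencies among the facts visible, and within the regime analyzed we have determined this tradeoff nearly exactly.

Several questions remain open. Our theorems keep subjects and objects disjoint, use teachers of constant size, and omit regularization. Theorem 3 says nothing about runs in which the vectors travel far from their initial values, and such runs might succeed in much smaller dimension. Finally, coordinatewise methods such as AdaGrad do not commute with the Fourier transform, so HolE and ComplEx may need different numbers of facts under them.

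## References

E. Abbe and C. Sandon. On the universality of deep learning. In *NeurIPS*, 2020.

A. Babakhani, E. Fontana, J. L. Kim, S. Chakrabarti, and R. Shaydulin. Hypergraph cycle enumeration for efficient inference of planted k-XOR with smooth trade-off. arXiv:2610.40941, 2026.

Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. In *ICLR*, 2020.

B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

G. Ben Arous, R. Gheissari, and A. Jagannath. Algorithmic thresholds for tensor PCA. *Annals of Probability*, 48(4), 2020.

G. Biroli, C. Cammarota, and F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances: Averaged gradient descent and its application to tensor PCA. *Journal of Physics A*, 53, 2020.

C. Cai, G. Li, H. V. Poor, and Y. Chen. Nonconvex low-rank tensor completion from noisy data. In *NeurIPS*, 2019.

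L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

S. Ding, Y. Gu, Y. Liu, and C. Fang. Near-optimal tensor PCA via normalized stochastic gradient ascent with overparameterization. arXiv:2510.14329, 2025.

U. Feige. Small linear dependencies for binary vectors of low weight. In *Building Bridges*. Springer, 2008.

U. Feige, J. H. Kim, and E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. In *FOCS*, 2006.

V. Guruswami, P. K. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. In *STOC*, 2022.

K. Hayashi and M. Shimbo. On the equivalence of holographic and complex embeddings for link prediction. In *ACL*, 2017.

J.-T. Hsieh, P. K. Kothari, S. Mohanty, D. Munhá Correia, and B. Sudakov. Small even covers, locally decodable codes and restricted subgraphs of edge-colored Kikuchi graphs. arXiv:2401.11590, 2024.

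J. Huang and H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. In *ICML*, 2020.

A. Montanari and N. Sun. Spectral algorithms for tensor completion. *Communications on Pure and Applied Mathematics*, 71(11), 2018.

M. Nickel, L. Rosasco, and T. Poggio. Holographic embeddings of knowledge graphs. In *AAAI*, 2016.

M. Nickel, V. Tresp, and H.-P. Kriegel. A three-way model for collective learning on multi-relational data. In *ICML*, 2011.

P. Raghavendra, S. Rao, and T. Schramm. Strongly refuting random CSPs below the spectral threshold. In *STOC*, 2017.

J. Spencer. Counting extensions. *Journal of Combinatorial Theory, Series A*, 55(2), 1990.

T. Trouillon, C. R. Dance, É. Gaussier, J. Welbl, S. Riedel, and G. Bouchard. Knowledge graph completion via complex tensor factorization. *Journal of Machine Learning Research*, 18, 2017.

T. Trouillon, J. Welbl, S. Riedel, É. Gaussier, and G. Bouchard. Complex embeddings for simple link prediction. In *ICML*, 2016.

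X. Wang, C. Wu, J. D. Lee, T. Ma, and R. Ge. Beyond lazy training for over-parameterized tensor decomposition. In *NeurIPS*, 2020.

Y. Wang, R. Gemulla, and H. Li. On multi-relational link prediction with bilinear models. In *AAAI*, 2018.

A. S. Wein, A. El Alaoui, and C. Moore. The Kikuchi hierarchy and tensor PCA. In *FOCS*, 2019.

B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro. Kernel and rich regimes in overparametrized models. In *COLT*, 2020.

D. Xia and M. Yuan. On polynomial time methods for exact low-rank tensor completion. *Foundations of Computational Mathematics*, 19, 2019.
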